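# Strong Formulations with a Constant Gap for Multi-Item Capacitated Lot Sizing with Stationary Costs

Claude

*Autonomous unpublished manuscript*

We consider capacitated lot sizing with $I$ items, $T$ periods, item set-up costs, no set-up times, integer demands and capacities, and total demand $D$. For any partition of the items into $k$ groups, we construct a cost-independent extended formulation of size $2^{O(k\log^4(ITD))}$. Each of its fractional points has the same group production and group stocks as a convex combination of feasible plans with at most 298 times as many set-ups in each group. For nonnegative costs that are constant over time but otherwise arbitrary, a suitable partition gives a linear programming bound within a factor 300 of the optimum. It also gives a 300-approximation algorithm that violates no capacity. Size and running time are then quasi-polynomial, provided that $D$ is quasi-polynomially bounded.

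(INVENTORY/PRODUCTION—LOT SIZING; EXTENDED FORMULATIONS; APPROXIMATION)

---

Our purpose is to find a reformulation of guaranteed strength for the problem

$$Z=\min \sum_{i=1}^I\sum_{t=1}^T (p_{it}s_{it}+c_{it}x_{it}+f_{it}y_{it}),$$

$$s_{i,t-1}+x_{it}=d_{it}+s_{it},\qquad \sum_{i=1}^I x_{it}\le L_t,\qquad x_{it}\le L_ty_{it},\tag{$\mathscr P$}$$

$$s_{i0}=s_{iT}=0,\qquad x_{it},s_{it}\ge 0,\qquad y_{it}\in\{0,1\}.$$

The variables $x,s,y$ are production, stock and set-ups, and a feasible solution is called a *plan*. Demands $d_{it}$ and capacities $L_t$ are nonnegative integers. We assume that a plan exists and that every item has some demand. Costs are *stationary* if they depend on the item but not on the period.

Barany, Van Roy and Wolsey (1984a) strengthened $(\mathscr P)$ with the $(l,S)$ inequalities, which give the convex hull for one uncapacitated item (Barany et al. 1984b). They closed by asking for inequalities that reflect the shared capacity.

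Such inequalities are needed even for two items with stationary costs and constant capacity $L_t=T$. Give item 1 demand $T-1$ in every period, storage cost $T$ and no other cost. Give item 2 demand $T$ in the last period, set-up cost 1 and no other cost. Making item 1 on time and taking $x_{2t}=1$, $y_{2t}=1/T$ satisfies every $(l,S)$ inequality at cost 1. An integer plan must either store item 1 or set up item 2 in every period, so $Z\ge T$.

Later work has derived inequalities from one-period and two-period relaxations (Miller et al. 2003; Akartunalı et al. 2016). Constant worst-case guarantees are known for related models. One capacitated item admits a fully polynomial approximation scheme (van Hoesel and Wagelmans 2001). With one *joint* set-up per period and no item set-ups, Levi et al. (2008) obtain a factor 2 for constant capacities, and Li (2017) a factor 10 for arbitrary capacities.

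The closest results with item set-ups are those of Chen, Li and Liang (2025) on fixed-charge transportation, which is $(\mathscr P)$ with all demand in the last period. For stationary set-up costs and no unit costs, they give a factor 2 and exclude an approximation scheme under a standard complexity assumption. They also show that, unless P = NP, no constant factor is attainable in polynomial time if either $c_{it}$ or $f_{it}$ is arbitrary. We know of no published constant guarantee for $(\mathscr P)$ with general demands and general stationary costs.

Our approach is to follow the total production of each *group* of similar items. The obstacle is that the set-ups needed to disaggregate these totals depend on the stocks of all the individual items. We show that, at the price of a constant factor in the number of set-ups, polylogarithmically many bits per group suffice to carry this information from one period to the next. The group totals are never rounded, so no spare capacity is needed.

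In §1 we reduce disaggregation to a choice of lots. In §2 we define lot systems with short descriptions, and in §3 we prove that they can replace arbitrary lot systems. This is the main step. The formulation is constructed in §4 and applied to stationary costs in §5.

Throughout, $D=\sum_{i,t}d_{it}$. By appending periods with no demand and no capacity, we take $T=2^m$ with $m\ge1$. We put $\lambda=\lceil\log_2(ITD)\rceil$.

## 1. Lots and Group Totals

Fix a set $K$ of items. For a plan, or a fractional solution, write

$$X^K_t=\sum_{i\in K}x_{it},\qquad S^K_t=\sum_{i\in K}s_{it},\qquad Y^K=\sum_{i\in K}\sum_t y_{it}.$$

The *point* $t\in\{0,\dots,T\}$ is the end of period $t$. The interval $(a,b]$ consists of periods $a+1,\dots,b$, and $d_i(a,b]$ is the demand for item $i$ in it.

A *lot system* $\Lambda$ assigns to each $i\in K$ a set of points, called its *breaks*, which includes $0$ and $T$. The other breaks are *proper*. Consecutive breaks $a<b$ of item $i$ define a *lot*, which starts at $a$ and has size $d_i(a,b]$, possibly zero. Let $|\Lambda|$ be the number of lots, and $g(a)$ the total size of the lots starting at $a$.

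If $b_i(\tau)$ is the first break of $i$ at or after the point $\tau$, the *lot stock* is

$$E_\Lambda(\tau)=\sum_{i\in K}d_i(\tau,b_i(\tau)].$$

Adding a break never increases it. The lots of $i$ starting before $\tau$ cover $(0,b_i(\tau)]$, so

$$\sum_{a<\tau}g(a)=\sum_{i\in K}d_i(0,\tau]+E_\Lambda(\tau).\tag{1}$$

**PROPOSITION 1.** (i) *For every plan there is a lot system $\Lambda$ with at most $Y^K$ proper breaks and $E_\Lambda(\tau)\le S^K_\tau$ for all $\tau$.*

(ii) *Let $\Lambda$ be a lot system, and let the nonnegative integers $X_t$ satisfy*

$$\sum_{t\le\tau}X_t\ge\sum_{a<\tau}g(a),\qquad \tau=1,\dots,T,\tag{2}$$

*with equality for $\tau=T$. Then the $X_t$ can be split into integer production quantities that meet all demands of $K$ on time, using at most $|\Lambda|+|\{t:X_t>0\}|$ set-ups.*

**PROOF.** (i) Give item $i$ a break at $t-1$ whenever $y_{it}=1$. The item is not produced in $(\tau,b_i(\tau)]$, so its demand there is at most $s_{i\tau}$.

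(ii) Lay the lots end to end on a line, in order of their starting points. Lay segments of lengths $X_1,\dots,X_T$ on the same line. Produce in period $t$ the parts of the lots that overlap the $t$th segment. By (2) with $\tau=a+1$, a lot starting at $a$ is complete by period $a+1$. Each overlap of positive length ends where a lot or a nonempty segment ends, which gives the count. Q.E.D.

Part (ii) is the classical northwest corner rule. Chen et al. (2025) use the same count.

## 2. Short Descriptions of Lot Systems

Bisect $(0,T]$ repeatedly. The resulting intervals of length at least 2 are the *nodes* of a binary tree, in which nodes of length 2 have no children. Node $v=(l_v,r_v]$ has midpoint $\mu_v$, and a point $t$ is *inside* $v$ if $l_v<t<r_v$. Each point $0<t<T$ is the midpoint of exactly one node, and is inside only that node and its ancestors.

Let $B_v$ consist of $0$, $T$ and the midpoints of $v$ and its ancestors. It has at most $m+2$ elements, and contains the endpoints of all these nodes.

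Guessing a little information at each node of a bisection is a familiar source of quasi-polynomial algorithms; see Bansal et al. (2006). Here the information determines a *list* $A_v\subseteq K$ of the items that may have breaks inside $v$.

An *instruction* at $v$ gives, for each child of $v$, a sequence of at most $R=(\lambda+1)(3\lambda+1)$ *orders*. Executing it constructs the children's lists. It may also *pin* an item at a point, or *tag* an item at a child with a point. Pins are permanent, while a tag refers to one node only.

### The Listing Algorithm

The root has list $K$, and initially there are no pins or tags. Execute the instructions with parents before children. At node $v$, do the following.

(A) For each child $w$, start $A_w$ with the items of $A_v$ that have a pin inside $w$. An item is *free* if it is in $A_v$ and not yet in $A_w$. Carry out the orders for $w$, which are of three kinds.

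- NAME$(i)$: add item $i$ to $A_w$ if it is free.
- PIN$(\theta,\sigma,q)$: among the free items with $d_i(\theta,r_w]\ge\sigma$, take the $q$ of smallest index, or all if there are fewer. Add them to $A_w$ and pin them at $\theta$.
- TAG$(\theta,\sigma)$: add all free items with $d_i(\theta,r_w]\ge\sigma$ to $A_w$, and tag them at $w$ with $\theta$.

Here $\theta$ is inside $w$, and $\sigma\le D$ and $q\le I$ are positive integers.

(B) An item of $A_v$ that is now in no child's list *retires* at $v$. If it is tagged at $v$ with $\theta$, pin it at $\theta$. If this point is inside a child, add the item to that child's list.

An instruction has $O(\lambda^3)$ bits. The lists of $v$ and its children depend only on the instructions at $v$ and its ancestors.

The nodes whose lists contain item $i$ form a subtree $\mathcal T_i$ containing the root. A node of $\mathcal T_i$ is a *leaf* if it has no child in $\mathcal T_i$, and a *fork* if it has two. From a leaf or fork $v$, move upward as long as the parent has exactly one child in $\mathcal T_i$, and call the node reached $\hat v$. Define the *region*

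$$\rho_i(v)=\hat v\quad\text{if $v$ is a leaf},\qquad \rho_i(v)=\hat v\setminus v\quad\text{if $v$ is a fork}.$$

The root and the children of forks are exactly the nodes of the form $\hat v$. By induction from the leaves, the regions of item $i$ therefore partition $(0,T]$. The instructions at $v$ and its ancestors determine whether $v$ is a leaf or fork for $i$, and if so they determine $\rho_i(v)$.

A lot system *conforms* to the instructions if every lot of every item $i$ lies in some region $\rho_i(v)$ and has both endpoints in $B_v$. Thus a conforming system is obtained by dividing each region into lots independently.

**PROPOSITION 2.** *Suppose that, for every $i$, each proper break of $i$ is the midpoint of a node of $\mathcal T_i$, and that $l_v,\mu_v,r_v$ are breaks of $i$ for every fork $v$ of $\mathcal T_i$. Then the lot system conforms.*

**PROOF.** The endpoints of every $\hat v$ and of every fork are breaks, so each lot lies in one region $\rho_i(v)$. Consider an endpoint of such a lot. If it is an endpoint of $\hat v$, it belongs to $B_v$. Otherwise it is the midpoint of a node $u\subseteq\hat v$ of $\mathcal T_i$. By the definition of the region, $u$ is not a proper descendant of $v$. Hence $u$ is on the path from $\hat v$ to $v$, and $\mu_u\in B_v$. Q.E.D.

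## 3. The Exchange Argument for a Single Group

**THEOREM 3.** *Let $\Lambda^*$ be a lot system for $K$ with $N$ proper breaks. There are instructions, and a lot system $\Lambda$ conforming to them, such that*

$$E_\Lambda(\tau)\le E_{\Lambda^*}(\tau)\quad\text{for all }\tau,\qquad |\Lambda|\le |K|+296N.$$

The idea is to recognize the items having breaks inside a node by a threshold on their remaining demand. If far too many items pass the test, we give some of them a new break and use the stock saved to remove old breaks. Otherwise we list them all. An item listed needlessly will later retire, which identifies it as one on which stock can be saved.

**PROOF.** We choose the orders while running the Listing Algorithm, and alter the lot system as we go.

The current breaks of an item are $0$, $T$ and the points where it has a *mark*. A mark is *live*, *fixed*, or a pin of the Listing Algorithm. Several marks may coincide. Initially the $N$ proper breaks of $\Lambda^*$ are live marks. No live mark is ever created, and only live marks are removed. Let $E$ denote the current lot stock.

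The *height* in node $u$ of a mark $(i,t)$ inside $u$ is $d_i(t,r_u]$. To *delete a live mark within $u$*, give its item fixed marks at $l_u$ and $r_u$, and then remove the live mark. This increases $E(\tau)$ only for $l_u<\tau\le t$, and by at most the height.

We maintain three properties.

(a) $E\le E_{\Lambda^*}$.

(b) When the turn of node $v$ comes, there is no fixed mark inside $v$, and every item with a mark inside $v$ belongs to $A_v$.

(c) Every fixed mark of item $i$ is at $0$, at $T$, or at the midpoint of a node of $\mathcal T_i$.

Node $v$ is treated in three steps.

*Step 1.* Turn the live marks at $\mu_v$ into fixed marks.

*Step 2.* For each child $w$, initialize $A_w$ as in (A). Let $U$ denote the current set of live marks inside $w$ that belong to free items. Free items have no other marks inside $w$. In this step, heights and deletions refer to $w$.

First delete the marks of $U$ of height zero, which does not increase $E$. For $\sigma=1,2,4,\dots$, let $n_\sigma$ be the current number of marks of $U$ with height in $[\sigma,2\sigma)$. While $U\neq\emptyset$, perform the following *round*. Choose $\sigma$ to maximize $\sigma n_\sigma$, and put $n=n_\sigma$.

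If $n\le 2m$, issue a NAME order for each item owning one of these $n$ marks. This ends the round.

If $n>2m$, sort these $n$ marks by time. The first $\lceil n/2\rceil$ form the *pool* of the round. Let $\theta$ be the position of the last pool mark, and let $C$ be the set of free items with $d_i(\theta,r_w]\ge\sigma$.

*Case 1. $|C|\ge7n$.* Issue PIN$(\theta,\sigma,7n)$, and then delete the pool.

To check (a), note that by the choice of $\sigma$, the number of marks of $U$ with height at least $\sigma/2$ was at most

$$\sum_{\sigma'\ge\sigma/2}n_{\sigma'}\le n\left(2+1+\tfrac12+\cdots\right)=4n.$$

So at least $3n$ of the pinned items had no such mark. Each of them had no break at a point $l_w<t\le\theta$, and had demand exceeding $\sigma/2$ between $\theta$ and its next break. The pins therefore lower $E(\tau)$ by at least $3n\sigma/2$ for all $l_w<\tau\le\theta$. Deleting the pool raises $E$ only at these points, and by at most $2\sigma\lceil n/2\rceil\le 3n\sigma/2$.

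*Case 2. $|C|<7n$.* Issue TAG$(\theta,\sigma)$, and remember the pool as the pool of this order. No mark changes. Each of the $n$ marks that lies at or after $\theta$ belongs to an item of $C$, so it leaves $U$.

No $n_{\sigma'}$ ever increases. A round of either case at least halves $n_\sigma$, and a naming round reduces it to zero. Hence

$$\text{for fixed $w$ and $\sigma$, the value of $n$ at least halves from one round to the next.}\tag{3}$$

There are at most $\lambda+1$ values of $\sigma$. Each gives at most $\lambda+1$ PIN or TAG orders and at most $2m\le2\lambda$ NAME orders, so the limit $R$ is respected. At the end $U$ is empty, and every item with a mark inside $w$ is in $A_w$.

*Step 3.* Carry out (B), taking in turn each TAG order that tagged items at $v$. These orders were issued while the parent of $v$ was treated. Let the order be TAG$(\theta,\sigma)$. Call one of its retiring items *spare* if it has no mark at $\mu_v$ before being pinned, and let $h$ be the number of spare items.

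A spare item is in no child's list, so it has no mark inside $v$ at all. Its pin lowers $E(\tau)$ by at least $\sigma$ for all $l_v<\tau\le\theta$. Now delete within $v$ any $\lfloor h/2\rfloor$ marks of the order's pool that are still live, or all of them if fewer remain. These marks lie at or before $\theta$ and have height less than $2\sigma$ in $v$, so (a) is preserved.

This completes the treatment of $v$. Every fixed mark created belongs to an item of $A_v$ and lies in $B_v$, which gives (c). No point of $B_v$ is inside an untreated node. Together with the conclusion of Step 2 and the rule in (B), this gives (b).

*Counting the pins.* A live mark *expires* when it is fixed or deleted. This happens exactly once, during the treatment of a node that it is inside.

Say that a mark is *attached* to a nonroot node $v$ if it is inside $v$ and expires during the treatment of $v$ or of its parent. Each of the $N$ original marks is attached to at most two nodes. A mark inside $v$ is attached to $v$ if it is live when some order for $v$ is issued and is no longer live after $v$ has been treated.

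Call a TAG order for $v$ *exhausted* if no mark of its pool is live after $v$ has been treated. Every pin falls under one of the following headings.

1. *Pins on retiring tagged items that are not spare.* Such an item had no pin inside $v$ when it was tagged. It received none there before Step 3, since a PIN order for a child would have put it in that child's list. Its mark at $\mu_v$ is therefore fixed, and by (b) it was created during the treatment of $v$. So one of the item's own live marks expired during that treatment. There are at most $N$ such pins.

2. *Pins from exhausted TAG orders.* Fix $v$ and $\sigma$, and take the first exhausted order with these values, with parameter $n$ and pool $P$. By (3), this order and all later TAG orders with the same $v$ and $\sigma$ tag at most $14n\le28|P|$ items. Every mark of $P$ is attached to $v$, and pools at $v$ with different $\sigma$ are disjoint. There are at most $28\cdot 2N=56N$ such pins.

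3. *Pins from PIN orders, and pins on spare items of TAG orders that are not exhausted.* A PIN order creates at most 14 pins for each mark that it deletes. A TAG order that is not exhausted deletes $\lfloor h/2\rfloor$ marks in Step 3, so $h$ is at most one more than twice its number of deletions. The total is thus at most $14N$ plus the number of TAG orders.

To count the TAG orders, let $N_w$ be the number of original marks inside $w$. By (3), the values of $n$ in all rounds for $w$ sum to at most $2N_w$. Each TAG order has $n>2m$, and each point is inside at most $m$ nodes. So there are at most $\sum_w N_w/m\le N$ TAG orders. Altogether there are at most

$$N+56N+14N+N=72N$$

pins.

*Counting the forks.* An item pinned at $\theta$ stays listed down to the node with midpoint $\theta$. In particular, each pin of $i$ is at the midpoint of a node of $\mathcal T_i$.

Let $v$ be a nonroot leaf of $\mathcal T_i$. If $i$ entered $A_v$ through a pin or a tag, then after (B) it has a pin inside $v$. This pin must be at $\mu_v$, so there are at most $72N$ such pairs $(i,v)$. Otherwise $i$ entered through a NAME order, and it then owned a live mark inside $v$. Since $i$ retires at $v$, that mark is attached to $v$. There are at most $2N$ such pairs.

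Each $\mathcal T_i$ has no more forks than nonroot leaves. Hence there are at most $74N$ forks in all.

*The final system.* No live mark remains, and there are at most $2N$ fixed marks. For every item and every fork $v$ of its subtree, add the breaks $l_v,\mu_v,r_v$. This preserves (a), and the resulting system conforms by (c) and Proposition 2. It has at most

$$2N+72N+3\cdot74N=296N$$

proper breaks. Q.E.D.

## 4. A Strong Formulation for the Multi-Item Problem

Let the items now be partitioned into $k$ groups. We encode conforming lot systems and group production as paths in a network. Writing a dynamic program as a flow formulation is standard; see Eppen and Martin (1987) and Martin et al. (1990).

For each group $K$, whose index we suppress where possible, attach the following *labels*:

- to each node $v$, an instruction and two vectors $g_v,G_v\in\{0,\dots,D\}^{B_v}$;
- to each period $t$, three numbers $X_t,S_t,W_t\in\{0,\dots,D\}$.

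Put $g(0)=G_{\rm root}(0)$, $g(\mu_v)=G_v(\mu_v)$ and $S_0=W_0=0$. A labeling is *admissible* if it satisfies the following conditions.

(C1) For each $v$, consider the regions $\rho_i(v)$ of the items for which $v$ is a leaf or fork. They can be divided into lots with endpoints in $B_v$ so that, for every $a\in B_v$, the lots starting at $a$ have total size $g_v(a)$. Let $\ell_v$ be the least number of lots in such a division.

(C2) For each $v$ and $a\in B_v$, we have $G_v(a)=g_v(a)+\sum_wG_w(a)$, where $w$ ranges over the children of $v$.

(C3) $W_T=0$, and for each $t$,

$$S_t=S_{t-1}+X_t-\sum_{i\in K}d_{it},\qquad W_t=W_{t-1}+X_t-g(t-1).$$

(C4) For each $t$, $\sum_K X^K_t\le L_t$.

The *set-up count* of group $K$ is $\nu^K=\sum_v\ell_v+|\{t:X_t>0\}|$.

**PROPOSITION 4.** (i) *An admissible labeling yields an integer plan whose group totals are its labels $X^K_t,S^K_t$, and which has $Y^K\le\nu^K$ for every $K$.*

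(ii) *For every integer plan there is an admissible labeling with the same totals $X^K_t,S^K_t$ and with $\nu^K\le298Y^K$ for every $K$.*

**PROOF.** (i) For each group, choose a smallest division in (C1) at every node. The regions of each item partition the horizon, so we obtain a lot system with $\sum_v\ell_v$ lots.

The point $\mu_v$ belongs to $B_u$ exactly when $u$ is $v$ or a descendant of $v$, and $0$ belongs to every $B_u$. By (C2), $g(a)$ is therefore the total size of the lots starting at $a$. Condition (C3) and $W_t\ge0$ give (2), with equality at $T$. Apply Proposition 1(ii) to each group. The result respects the capacities by (C4).

(ii) For each group, apply Proposition 1(i) and then Theorem 3. This gives instructions and a conforming system $\Lambda$ with $E_\Lambda(t)\le S^K_t$ and $|\Lambda|\le|K|+296Y^K$. Read the vectors $g_v$ from $\Lambda$, and define $G_v$ by (C2). Their entries are sums of sizes of distinct lots, so they are at most $D$.

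Take $X_t,S_t$ from the plan and define $W_t$ by the recursion in (C3). By (1), $W_t=S^K_t-E_\Lambda(t)$, which lies in $\{0,\dots,D\}$ and vanishes at $T$. Each item has at least one set-up, and each period with $X_t>0$ has at least one. Hence

$$\nu^K\le |K|+296Y^K+Y^K\le298Y^K.\qquad\text{Q.E.D.}$$

### The Network

A *state* for period $t$ specifies, for all groups, the labels of period $t$ and of the $m$ nodes containing that period. It has $O(k\lambda^4)$ bits. Keep only the states that satisfy (C1) at these nodes and (C4).

Join a state for $t-1$ to a state for $t$ if they agree on their common nodes, satisfy the equations of (C3) for $t$, and satisfy (C2) at the node with midpoint $t-1$. The last test is possible because that node's children, if any, contain periods $t-1$ and $t$ respectively. Join a source to the states for period 1 that satisfy the equations of (C3) for $t=1$. Join the states for period $T$ with $W_T=0$ in every group to a sink.

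The periods of a node are consecutive, so the source–sink paths correspond exactly to the admissible labelings. If $\ell_v$ is counted in period $\mu_v$, then $X^K_t$, $S^K_t$ and $\nu^K$ are all sums along the path. They extend to linear functions $X^K_t(z)$, $S^K_t(z)$ and $\nu^K(z)$ of an arc flow $z$.

To test (C1) and find a smallest division, process the items one at a time. For each vector in $\{0,\dots,D\}^{B_v}$, record the fewest lots attaining it so far. A region has at most $2^{m+2}$ divisions, so this takes time $2^{O(\lambda^2)}$. Since capacities may be truncated at $D$, the whole network is constructed in time $2^{O(k\lambda^4)}$.

Let $Q$ be the set of $(x,s,y,z)$ such that $(x,s,y)$ satisfies the linear relaxation of $(\mathscr P)$, $z$ is a nonnegative source–sink flow of value 1, and

$$\sum_t y_{it}\ge1\qquad\text{for all } i,\tag{4}$$

$$\sum_{i\in K}x_{it}=X^K_t(z)\qquad\text{for all }K,t,\tag{5}$$

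$$298\sum_{i\in K}\sum_ty_{it}\ge\nu^K(z)\qquad\text{for all }K.\tag{6}$$

**THEOREM 5.** *The system $Q$ has $2^{O(k\lambda^4)}$ variables and constraints, and depends only on the demands, the capacities and the partition. Moreover:*

(i) *Every plan extends to a point of $Q$.*

(ii) *For every point of $Q$, with group totals $X^K_t,S^K_t,Y^K$, there is a convex combination of plans whose totals satisfy*

$$\bar X^K_t=X^K_t,\qquad \bar S^K_t=S^K_t,\qquad \bar Y^K\le298\,Y^K\qquad\text{for all }K,t.$$

**PROOF.** (i) An integer plan extends by the path of Proposition 4(ii). For fixed binary $y$, the remaining constraints of $(\mathscr P)$ form a bounded network flow problem with integer data. Every plan is therefore a convex combination of integer plans, and $Q$ is convex.

(ii) The network is acyclic, so $z$ is a convex combination of source–sink paths. Replace each path by its plan from Proposition 4(i). Then (5) gives equality of the production totals, the balance equations give equality of the stock totals, and (6) bounds the set-ups. Q.E.D.

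**COROLLARY.** *Suppose that all costs are nonnegative, and that $p_{it}=p^K_t$, $c_{it}=c^K_t$ and $f_{it}=f^K$ for all $i\in K$. Then the minimum $Z_Q$ of the objective over $Q$ satisfies $Z_Q\le Z\le298Z_Q$.*

**PROOF.** The first inequality follows from (i). For the second, apply (ii) to an optimal point and take the cheapest plan in the combination. Q.E.D.

The unit costs in the Corollary may vary arbitrarily over time. Because the group totals are preserved exactly, the network also handles models in which $(\mathscr P)$ is embedded.

**THEOREM 6.** *Let each set-up in group $K$ cost $f^K\ge0$. Let each period incur a further cost $\Phi_t\in\mathbb Q\cup\{+\infty\}$, which is any function of the vector $(X^K_t,S^K_t)_K$. Using $2^{O(k\lambda^4)}$ arithmetic operations and function evaluations, one can find an integer plan whose cost is at most the minimum, over all integer plans, of*

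$$\sum_t\Phi_t+298\sum_Kf^KY^K.$$

**PROOF.** Find a shortest path for the length $\sum_t\Phi_t+\sum_Kf^K\nu^K$, and apply both parts of Proposition 4. Q.E.D.

This includes time-varying joint or group set-up costs, overtime costs, a shared warehouse, and several resources whose use is determined by the group totals. All such constraints hold exactly whenever some integer plan satisfies them, and the factor 298 applies only to the item set-ups.

## 5. Approximate Solutions to Problems with Stationary Costs

Now let $p_{it}=p_i$, $c_{it}=c_i$ and $f_{it}=f_i$ be nonnegative rationals. There is no restriction on the number of distinct values or on their ratios. The production cost is the same nonnegative constant for every solution, so we omit it. Restoring it can only improve the ratios below.

**THEOREM 7.** *Fix a rational $0<\varepsilon\le1$. For nonnegative stationary costs, one can find in polynomial time a partition into $O(\lambda^2)$ groups with the following properties.*

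(i) *The formulation $Q$ has $2^{O(\lambda^6)}$ variables and constraints, and its value for the original costs satisfies $Z_Q\le Z\le300Z_Q$.*

(ii) *In time $2^{O(\lambda^6)}$ times a polynomial in the input length, one can find a plan of cost at most $300F+(1+\varepsilon)H$, where $F$ and $H$ are the set-up and storage costs of any plan. In particular its cost is at most $300Z$.*

**PROOF.** By a minimum cost flow computation, find a plan with all $y_{it}=1$ and least storage cost $H_0$. Put $\beta=\max\{H_0,\max_if_i\}$. If $\beta=0$, this plan is optimal and a single group suffices. Assume $\beta>0$, and put

$$\delta=\varepsilon/300,\qquad M=303\,IT\beta.$$

Round $f_i$ up to the least number $\hat f_i$ of the form $(1+\delta)^j\delta\beta/(IT)$, with $j\ge0$ an integer. Round $\min\{p_i,M\}$ up to the least number $\hat p_i$ of the form $(1+\delta)^j\delta\beta/(DT)$. For fixed $\varepsilon$ there are $O(\lambda)$ values of each kind. Group the items by the pair $(\hat f_i,\hat p_i)$, and write this pair as $(\hat f^K,\hat p^K)$.

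Take any point of $Q$. Let $F,H$ be its set-up and storage costs, and $\hat F,\hat H$ its rounded costs. Since $\sum y_{it}\le IT$ and $\sum s_{it}\le DT$,

$$\hat F\le(1+\delta)F+\delta\beta,\qquad \hat H\le(1+\delta)H+\delta\beta.$$

Also $F\ge\max_if_i$ by (4), and $H\ge H_0$. Hence $\beta\le F+H$.

Let $\Gamma$ be the length of a shortest path when the length is $\sum_K(\hat f^K\nu^K+\hat p^K\sum_tS^K_t)$. The flow $z$ of our point is a convex combination of paths, so (5) and (6) give

$$\Gamma\le298\hat F+\hat H\le(298+597\delta)F+(1+300\delta)H\le300F+(1+\varepsilon)H.\tag{7}$$

By Proposition 4(i), a shortest path yields an integer plan of rounded cost at most $\Gamma$.

Applying (7) to the plan found at the start gives $\Gamma\le300IT\beta+2\beta<M$. So the integer plan from the shortest path holds no stock of any item with $p_i>M$. All other costs were rounded upward, and its true cost is therefore at most $\Gamma$.

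Part (ii) now follows from (7) and Theorem 5(i). For part (i), apply (7) to an optimal point of $Q$, which gives $Z\le\Gamma\le300Z_Q$. Q.E.D.

## 6. Conclusions

With stationary costs, the shared capacity in $(\mathscr P)$ can be captured by a linear formulation up to a constant factor, however tight or irregular the capacities are. The reason is Theorem 3: any lot system can be replaced by one with a short description, no more stock, and a constant multiple of the lots.

The results are theoretical. We have not tried to optimize the constant, and the formulation is too large for direct computation. Its size is quasi-polynomial in $I$, $T$ and $D$, and so need not be quasi-polynomial in the input length when demands are exponentially large.

Three questions remain open here. Can a constant factor be obtained in polynomial time? Can the dependence on $D$ be removed? Does Theorem 5 hold with a group's set-ups compared period by period? A positive answer to the last would allow the item set-up cost of each group to vary freely over time.

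## References

AKARTUNALI, K., I. FRAGKOS, A. J. MILLER AND T. WU, "Local Cuts and Two-Period Convex Hull Closures for Big-Bucket Lot-Sizing Problems," *INFORMS J. Comput.*, 28 (2016), 766–780.

BANSAL, N., A. CHAKRABARTI, A. EPSTEIN AND B. SCHIEBER, "A Quasi-PTAS for Unsplittable Flow on Line Graphs," *Proc. 38th ACM Symposium on Theory of Computing*, 2006, 721–729.

BARANY, I., T. J. VAN ROY AND L. A. WOLSEY, "Strong Formulations for Multi-Item Capacitated Lot Sizing," *Management Sci.*, 30 (1984a), 1255–1261.

BARANY, I., T. J. VAN ROY AND L. A. WOLSEY, "Uncapacitated Lot-Sizing: The Convex Hull of Solutions," *Math. Programming Study*, 22 (1984b), 32–43.

CHEN, Y., S. LI AND Z. LIANG, "Complexity and Approximation Algorithms for Fixed Charge Transportation Problems," arXiv:2504.18037, 2025.

EPPEN, G. D. AND R. K. MARTIN, "Solving Multi-Item Capacitated Lot-Sizing Problems Using Variable Redefinition," *Oper. Res.*, 35 (1987), 832–848.

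LEVI, R., A. LODI AND M. SVIRIDENKO, "Approximation Algorithms for the Capacitated Multi-Item Lot-Sizing Problem via Flow-Cover Inequalities," *Math. Oper. Res.*, 33 (2008), 461–474.

LI, S., "Constant Approximation Algorithm for Non-Uniform Capacitated Multi-Item Lot-Sizing via Strong Covering Inequalities," *Proc. 28th ACM–SIAM Symposium on Discrete Algorithms*, 2017; arXiv:1610.02056.

MARTIN, R. K., R. L. RARDIN AND B. A. CAMPBELL, "Polyhedral Characterization of Discrete Dynamic Programming," *Oper. Res.*, 38 (1990), 127–138.

MILLER, A. J., G. L. NEMHAUSER AND M. W. P. SAVELSBERGH, "On the Polyhedral Structure of a Multi-Item Production Planning Model with Setup Times," *Math. Programming*, 94 (2003), 375–405.

VAN HOESEL, C. P. M. AND A. P. M. WAGELMANS, "Fully Polynomial Approximation Schemes for Single-Item Capacitated Economic Lot-Sizing Problems," *Math. Oper. Res.*, 26 (2001), 339–357.
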